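\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{corollary}{{\sc Corollary}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BK}{\mathrm{K}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The True Level of Confidence Corridor Checks in Generalized Additive Partially Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

A component of a generalized additive partially linear model is often declared linear when some straight line fits inside its simultaneous confidence corridor. This check is known to be conservative. We find its asymptotic level, for lines and for general linear families of curves. For a corridor of constant width we obtain exact formulas for linearity and monotonicity. A 95\% corridor tests linearity at level 0.18\%, and a test at level 5\% needs a 72.5\% corridor. For arbitrary widths, a small nominal level $\alpha$ gives the true level $\alpha^{1+\rho+o(1)}$, with an explicit $\rho\in[0,1]$. The exponent thus never exceeds two, whatever the number of parameters. For constant width and polynomials of large degree $k$, the true level is asymptotic to $\pi^2\log^2(1-\alpha)/(16k)$. The constant comes from the Bernstein--Szeg\H{o} inequality.

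\section{Introduction}

The generalized additive partially linear model (GAPLM) relates a response $Y$ to predictors $\mathbf T$ and $\mathbf X=(X_1,\ldots,X_d)^\top$ by
\begin{equation}\label{model}
\E(Y|\mathbf T,\mathbf X)=b'\{m(\mathbf T,\mathbf X)\},\qquad
m(\mathbf T,\mathbf X)=\beta^\top\mathbf T+\sum\nolimits_{j=1}^d m_j(X_j),
\end{equation}
where $b'$ is a known inverse link. To use it, one must decide which predictors enter linearly. Liu, H\"ardle and Zhang [10] make this decision for credit default data with simultaneous confidence corridors (SCCs). One financial ratio is moved to the linear part because its 95\% corridor contains a straight line. Another stays nonparametric because its corridor contains none. We call the rule ``reject a family of curves if no member lies in the corridor'' the \emph{corridor check}. Under the null hypothesis the true curve is a member, so a $1-\alpha$ corridor gives asymptotic level at most $\alpha$. We ask what the level actually is.

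The corridors go back to Bickel and Rosenblatt [1]. They were developed for spline-backfitted kernel (SBK) estimators in generalized additive models by [11], and for Model (\ref{model}) by [10]. These results give the probability that one specified curve is covered. A band can also be applied to a single fitted parametric curve, see for example [4], but that is a different test from searching the whole family. For moment inequalities, [3] showed that rejecting when a confidence set is empty is dominated by tests calibrated directly.

The closest mathematical work concerns minimax fitting with independent errors. Gumbel [5] found the limit law of the sample range, which corresponds to the family of constants. Knight [6, 7] showed that linear programming and $L_\infty$ regression estimators converge to solutions of linear programs driven by Poisson processes. Our Theorem 1 follows his approach. We know of no earlier evaluation of the level of the corridor check for lines or monotone curves, or of its dependence on $\alpha$ and on the size of the family.

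Theorems 2--4 provide these. One might expect each free parameter to cost one more power of $\alpha$, since it takes $p+1$ points to block a $p$-dimensional family. This is false: the exponent is at most two. For polynomials of high degree, rejection is asymptotically caused by just two nearby excursions of opposite sign, between which no admissible polynomial can move fast enough.

Section 2 lists the assumptions. Section 3 gives the limiting level, a calibrated $p$-value and the exact formulas. Section 4 treats small nominal levels and large families. Section 5 contains numerical values and returns to the credit data. The proofs are in the Appendix.

\section{Model assumptions}

We study the component $m_1$, and write $\|\cdot\|$ for the supremum norm of a function. Let $K$ be a kernel and $K_h(u)=K(u/h)/h$. For $x\in[h,1-h]$, the oracle estimator $\tilde m_1(x)$ is the root in $a$ of
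\[
U(a,x)=n^{-1}\sum\nolimits_{i=1}^nK_h(X_{i1}-x)\left[Y_i-b'\{a+m(\mathbf T_i,\mathbf X_i)-m_1(X_{i1})\}\right].
\]
Let $e=Y-\E(Y|\mathbf T,\mathbf X)$, let $f_1$ be the density of $X_1$, and put
\begin{gather*}
D(x)=f_1(x)\E[b''\{m(\mathbf T,\mathbf X)\}|X_1=x],\qquad V(x)=f_1(x)\E(e^2|X_1=x),\\
s(x)=\|K\|_2\sqrt{V(x)}/D(x).
\end{gather*}
We call $s$ the \emph{width}. Let $\hat m_1$ and $\hat s$ be estimators of $m_1$ and $s$. The null hypothesis is $m_1\in\G$.

\begin{enumerate}
\item[(A1)] \textit{The observations are i.i.d., $\mathbf X\in[0,1]^d$, and $m(\mathbf T,\mathbf X)$ and $\E(e^4|\mathbf T,\mathbf X)$ are bounded. Further, $m_1\in C^2[0,1]$, $b\in C^3(\mathbb R)$ and $b''>0$.}
\item[(A2)] \textit{The functions $D$ and $V$ are positive and Lipschitz on $[0,1]$.}
\item[(A3)] \textit{The kernel $K\in C^1[-1,1]$ is a symmetric density on $[-1,1]$ with $K(\pm1)=0$. The bandwidth satisfies $nh^5\log n\to0$ and $h^{-1}=O\{n^{1/5}(\log n)^\delta\}$ for some $\delta$.}
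\item[(A4)] \textit{We have $\sup_{[h,1-h]}|\hat m_1-\tilde m_1|=O_p(n^{-1/2}\log n)$. The function $\hat s$ is positive and continuous on $[0,1]$, and $\|\hat s-s\|=o_p(1/\log n)$.}
\item[(A5)] \textit{$\G$ is a linear subspace of $C[0,1]$ of dimension $1\le p<\infty$, whose nonzero members vanish only on null sets.}
\end{enumerate}

The first part of (A4) is oracle efficiency, which for the SBK estimator is the conclusion of Theorem 2 in [10]. We use no other property of $\hat m_1$.

It is convenient to express the nominal level through
\[
\lambda=-\log(1-\alpha).
\]
With $a_h=\sqrt{-2\log h}$, $B_h=a_h+a_h^{-1}\log\{\|K'\|_2/(\pi\|K\|_2)\}$ and $\hat\sigma_n=\hat s/\sqrt{nh}$, the SCC of [10, 11] is
\begin{equation}\label{scc}
\hat m_1(x)\pm\hat\sigma_n(x)\left(B_h-a_h^{-1}\log\lambda\right),\qquad x\in[h,1-h].
\end{equation}
The corridor check rejects exactly when $\hat\lambda_n<\lambda$, where
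\[
\hat\lambda_n=\exp\Big[-a_h\Big\{\min_{g\in\G}\ \sup_{[h,1-h]}|\hat m_1-g|/\hat\sigma_n-B_h\Big\}\Big].
\]

\section{The level of the corridor check}

Near the true curve, the two edges of the corridor reduce in the limit to their inward peaks. We describe these by two independent Poisson processes on $[0,1]\times\mathbb R$. The \emph{floor points} have intensity $(\lambda/2)e^{-y}\,dx\,dy$, and the \emph{ceiling points} have intensity $(\lambda/2)e^{y}\,dx\,dy$. A function \emph{passes} if its graph lies on or above every floor point and on or below every ceiling point. For a fixed $g$,
\begin{equation}\label{pass}
\Pr(g\text{ passes})=\exp\Big\{-\lambda\int_0^1\cosh g(x)\,dx\Big\}.
\end{equation}
Let $\F=\{g/s:g\in\G\}$ and define
\[
\tau(\lambda)=\Pr(\text{no member of }\F\text{ passes}).
\]

Let $\phi=(\phi_1,\ldots,\phi_p)^\top$ be a basis of $\F$. Let $v_0,\ldots,v_p$ be independent copies of $\pm\phi(x)$, with a fair random sign and $x$ uniform on $[0,1]$. Let $\Delta$ be the absolute determinant of the matrix with rows $(1,v_i^\top)$. For $\theta\in\mathbb R^p$ put
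\[
\Lambda(\theta)=\int_0^1\cosh\{\theta^\top\phi(x)\}\,dx,\qquad
A(\theta)=\frac{\E\big[\Delta\,e^{-\theta^\top\sum_i v_i}\,1\{0\in\mathrm{conv}(v_0,\ldots,v_p)\}\big]}{(p+1)!}.
\]

\begin{theorem}
Under Assumptions (A1)--(A5), if $m_1\in\G$, then $\hat\lambda_n\to\Gamma_{p+1}/\Lambda(\Theta)$ in law. Here $\Gamma_{p+1}$ has the gamma distribution with shape $p+1$ and scale one, and $\Theta$ is independent of it with density $p!\,A/\Lambda^{p+1}$. Moreover,
\[
\lim_{n\to\infty}\Pr(\text{the check rejects})=\tau(\lambda)=\Pr\{\Gamma_{p+1}<\lambda\Lambda(\Theta)\}\in(0,\alpha).
\]
\end{theorem}

The limit involves the link, the kernel and the other components only through the shape of $s$. It can therefore be used for calibration.

\begin{corollary}
Let $\hat\tau$ be the function $\tau$ computed with $\hat s$ in place of $s$. Under the conditions of Theorem 1, $\hat\tau(\hat\lambda_n)$ is asymptotically uniform on $[0,1]$.
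\end{corollary}

When $s$ is constant, write $\tau_k$ for the function $\tau$ of the polynomials of degree at most $k$, and $\tau_\uparrow$ for the probability that no nondecreasing function passes. Let $\BK_0,\BK_1$ be the modified Bessel functions of the second kind, and let $S(u)=\sinh(u)/u$. Gumbel's law of the range [5] reads
\begin{equation}\label{const}
\tau_0(\lambda)=1-\lambda\BK_1(\lambda)\sim\tfrac12\lambda^2\log(1/\lambda)\qquad(\lambda\to0).
\end{equation}

\begin{theorem}
Suppose that $s$ is constant.

(i) For straight lines,
\begin{equation}\label{line}
\tau_1(\lambda)=1-\lambda\BK_1(\lambda)-\lambda^2\int_0^\infty\BK_0\{\lambda S(u)\}\,\frac{e^{-u}S'(u)}{u}\,du .
\end{equation}
As $\alpha\to0$, $\tau_1(\lambda)=\frac12\alpha^2\log\log(1/\alpha)+O(\alpha^2)$.

(ii) Under Assumptions (A1)--(A4), if $m_1$ is nondecreasing, the probability that (\ref{scc}) contains no nondecreasing function is at most $\tau_\uparrow(\lambda)+o(1)$, with equality if $m_1$ is constant. The function $\tau_\uparrow$ is determined by
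\begin{equation}\label{mono}
\int_0^\infty e^{-\lambda\cosh t}\{1-\tau_\uparrow(\lambda)\}\,d\lambda=2e^{-t\coth t},\qquad t>0 .
\end{equation}
As $\alpha\to0$, $\tau_\uparrow(\lambda)\sim\frac14\alpha^2\log(1/\alpha)$.
\end{theorem}

\section{Small nominal levels and large families}

For a general width, the order of the true level is governed by
\[
\rho=\min_{0\le x\le1}\ \max\{g(x)/s(x):g\in\G,\ |g|\le s\}\in[0,1].
\]
This is the fraction of the half-width that members of $\G$ can reach, at the worst location, without leaving a noiseless corridor.

\begin{theorem}
Let $s$ be positive and continuous, and assume (A5).

(i) As $\alpha\to0$, $\tau(\lambda)=\alpha^{1+\rho+o(1)}$. Whenever $z=(1+\rho)\log(1/\lambda)\ge1$,
\[
\tau(\lambda)\le\exp\{-(\sqrt z-1)^2\}.
\]

(ii) If $\G$ contains the constants and $\min s\ge c\max s$ for some $c\in(0,1)$, then $\tau(\lambda)\le2\,\Gamma(1-c)(\lambda/2)^{1+c}$ for all $\lambda$.
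\end{theorem}

For lines, $\rho=1$ if $s$ is convex and $|s'|\le2\min s$, because every tangent then lies between $-s$ and $s$. So the exponent two is not confined to constant widths. The last theorem describes the effect of adding parameters once the exponent has reached two. The limit in $k$ is taken after the limit in $n$.

\begin{theorem}
Suppose that $s$ is constant. Let $k\to\infty$, with $\lambda=\lambda_k$ bounded away from zero and $\lambda=O(\sqrt k)$. Then
\[
-\log\{1-\tau_k(\lambda)\}\sim\frac{\pi^2\lambda^2}{16k}.
\]
In particular, $\tau_k(\lambda)\sim\pi^2\log^2(1-\alpha)/(16k)$ for each fixed $\alpha\in(0,1)$.
\end{theorem}

Thus the limit variable of Theorem 1, divided by $\sqrt k$, tends to a Rayleigh law, although its numerator $\Gamma_{k+2}$ has order $k$.

\section{Examples}

\subsection{Example 1}

Let $X_1$ be uniform. The width is then constant for the identity link with homoscedastic errors. It is also constant for the logistic model if $m_1=0$ and $X_1$ is independent of the other predictors. Table 1 gives numerical evaluations of (\ref{const})--(\ref{mono}). These are limiting values. Extreme value approximations converge slowly, and we make no claim about their accuracy at a given sample size.

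\begin{table}[ht]
\begin{center}
\begin{tabular}{lcccc}
\hline\hline
Family & $\alpha=1\%$ & $\alpha=5\%$ & $\alpha=10\%$ & $\alpha$ giving true level $5\%$\\ \hline
Constant & 0.026 & 0.47 & 1.6 & 19.3\\
Nondecreasing & 0.014 & 0.27 & 0.93 & 25.3\\
Linear & 0.0082 & 0.18 & 0.69 & 27.5\\ \hline
\end{tabular}
\end{center}
\caption{True levels of the corridor check for constant width. All entries are percentages.}
\end{table}

It matters whether the identifying constraint $\E m_1(X_1)=0$ is imposed on the candidate lines. With it, $\G$ is spanned by $x-1/2$, so $\rho=0$. The true level is then $\alpha^{1+o(1)}$ instead of $\alpha^{2+o(1)}$.

\subsection{Example 2}

In the credit data of [10], 95\% corridors lead to a linear term for one of eight financial ratios. We have not reanalyzed the data, but the theory shows how to read such a finding. If the width is constant, a corridor that contains a line shows only that the calibrated $p$-value is at least $0.0018$. A corridor that contains none rejects linearity at that level. If the width varies by a factor of at most two, Theorem 3(ii) puts this threshold below $0.015$. In either case the rejections are stronger, and the acceptance is weaker, than the nominal 5\% suggests.

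\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}

\subsection{Preliminaries}

The letter $C$ denotes constants that may change from line to line. We use the following standard facts.

\begin{enumerate}
\item[(F1)] ([9], Theorems 8.2.7 and 11.1.5.) Let $\zeta$ be a centered stationary Gaussian process with compactly supported covariance, equal to $1-\lambda_2t^2/2+o(t^2)$ near zero. If $T,u_\pm\to\infty$ and $T\sqrt{\lambda_2}(2\pi)^{-1}e^{-u_\pm^2/2}\to c_\pm$, then $\Pr(-u_-\le\zeta\le u_+\text{ on }[0,T])\to e^{-c_+-c_-}$.
\item[(F2)] (Mecke's formula; [8], Theorem 4.4.) The expected sum of a nonnegative function over ordered tuples of distinct Poisson points is obtained by adding the tuple to the process, taking the expectation, and integrating against the product intensity.
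\item[(F3)] (Harris' inequality; [8], Theorem 20.4.) Decreasing events of a Poisson process are positively correlated.
\item[(F4)] (The Bernstein--Szeg\H{o} inequality; [2], Theorem 5.1.3.) A real trigonometric polynomial $g$ with frequencies at most $\omega$ satisfies $g'^2+\omega^2g^2\le\omega^2\|g\|^2$.
\end{enumerate}

Put $Z_n=(\hat m_1-m_1)/\hat\sigma_n$ and $\xi_n(x,\epsilon)=a_h\{\epsilon Z_n(x)-B_h\}$ for $\epsilon=\pm1$. Let $\{(x_i,\epsilon_i,y_i)\}$ be a Poisson process with intensity $\frac12e^{-y}\,dx\,dy$ for each sign.

\begin{lemma}\label{blocks}
Assume (A1)--(A4), and partition $[0,1]$ into finitely many intervals $I$ of positive length. The variables $\sup\{\xi_n(x,\epsilon):x\in I\cap[h,1-h]\}$ converge in law, jointly in $(I,\epsilon)$, to $\max\{y_i:x_i\in I,\ \epsilon_i=\epsilon\}$.
\end{lemma}

\noindent{\sc Proof.} Condition on the predictors, order the errors by $X_{i1}$, and apply Skorokhod's embedding. The embedding times have conditional means $\E(e_i^2|\mathbf T_i,\mathbf X_i)$ and bounded variances. By Kolmogorov's inequality and Donsker's theorem, the time used by the observations with $X_{i1}\le x$ is $n\int_0^xV+O_p(\sqrt n)$, uniformly in $x$. The modulus of continuity of Brownian motion then gives, for a Brownian motion $W_n$,
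\[
\sup_x\Big|\sum\nolimits_ie_i1\{X_{i1}\le x\}-\sqrt n\int_0^x\sqrt V\,dW_n\Big|=O_p(n^{1/4}\sqrt{\log n}).
\]
Let $N(x)=n^{-1}\sum_iK_h(X_{i1}-x)e_i$. The function $K\{(\cdot-x)/h\}$ has total variation $O(1)$, and its product with $\sqrt{V(\cdot)/V(x)}-1$ has total variation $O(h)$. Integration by parts yields, uniformly on $[h,1-h]$,
\[
\frac{\sqrt{nh}\,N(x)}{\|K\|_2\sqrt{V(x)}}=\zeta_n(x/h)+O_p\big(n^{-1/4}h^{-1/2}\sqrt{\log n}+h^{1/2}\big).
\]
Here $\zeta_n$ is stationary Gaussian with covariance $K*K/\|K\|_2^2$. It satisfies (F1) with $\lambda_2=\|K'\|_2^2/\|K\|_2^2$, so its maximum modulus on $[0,1/h]$ is $O_p(a_h)$. In particular $\sup|N|=o_p(h)$.

For $j=0,1$, the usual uniform rate for kernel averages of bounded variables gives
\[
n^{-1}\sum\nolimits_iK_h(X_{i1}-x)\{(X_{i1}-x)/h\}^j\,b''\{m(\mathbf T_i,\mathbf X_i)\}=D(x)1\{j=0\}+O_p(h).
\]
By Taylor's formula, $U(a,x)=N(x)-D(x)\{a-m_1(x)\}+O_p(h^2)$, uniformly over $x$ and $|a-m_1(x)|\le h$. Since $U$ decreases in $a$, it follows that $\tilde m_1-m_1=N/D+O_p(h^2)$. Assumptions (A3) and (A4) now give $\sup|Z_n(x)-\zeta_n(x/h)|=o_p(1/a_h)$.

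Finally,
\[
h^{-1}\sqrt{\lambda_2}(2\pi)^{-1}\exp\{-(B_h+y/a_h)^2/2\}\to e^{-y}/2,
\]
so (F1) gives the claim for one interval. Shortening each interval by $2h$ changes none of the Gaussian maxima, with probability tending to one, and makes different intervals independent. \eop

\subsection{The level of the corridor check}

\noindent{\sc Proof of Theorem 1.} Write the members of $\G$ as $m_1+s\,\theta^\top\phi/(a_h\sqrt{nh})$. Then $-\log\hat\lambda_n=\min_\theta\Psi_n(\theta)$, where
\[
\Psi_n(\theta)=\sup_{x,\epsilon}\big\{\xi_n(x,\epsilon)-\epsilon\,\theta^\top\phi(x)\,s(x)/\hat s(x)\big\}.
\]
Approximate $\phi$ uniformly by step functions. Lemma \ref{blocks} shows that the finite-dimensional laws of $\Psi_n$ converge to those of
\[
\Psi(\theta)=\max_i(y_i-\theta^\top v_i),\qquad v_i=\epsilon_i\phi(x_i).
\]
The $\Psi_n$ are convex, and their Lipschitz constants are bounded in probability. Hence they converge in law in the supremum norm on every ball.

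The pairs $(x_i,\epsilon_i)$ are dense, so each unit vector $\theta$ has $\theta^\top v_i<0$ for some $i$. By compactness, $\Psi(\theta)\to\infty$ as $|\theta|\to\infty$. If a convex function exceeds its value at zero everywhere on a sphere about zero, its minimum lies inside that sphere. It follows that $\min\Psi_n\to M=\min\Psi$ in law.

The points $(x_i,\epsilon_i(y_i+\log\lambda))$ form the floor process for $\epsilon_i=1$ and the ceiling process for $\epsilon_i=-1$. The function $\theta^\top\phi$ passes exactly when $\Psi(\theta)\le-\log\lambda$. Thus $\tau(\lambda)=\Pr(e^{-M}<\lambda)$.

By (A5), almost surely any $p$ of the $v_i$ are linearly independent. A point $\theta$ minimizes $\Psi$ if and only if zero lies in the convex hull of the $v_i$ that attain $\Psi(\theta)$. By Carath\'eodory's theorem and linear independence, zero is then interior to a simplex formed by $p+1$ of them. So the minimizer $\Theta$ is unique. The heights have a continuous distribution, so no further point attains $\Psi(\Theta)$.

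Apply (F2) to this unique set of $p+1$ points, and substitute $y_i=t+\theta^\top v_i$, which has Jacobian $\Delta$. The probability that no other point has $y>t+\theta^\top v$ is $\exp\{-e^{-t}\Lambda(\theta)\}$. Hence $(M,\Theta)$ has density
\[
e^{-(p+1)t}A(\theta)\exp\{-e^{-t}\Lambda(\theta)\}.
\]
The change of variable $\Gamma_{p+1}=e^{-M}\Lambda(\Theta)$ gives the stated law, which is continuous and has $\tau(\lambda)>0$.

The zero function fails to pass with probability $\alpha$. For any fixed $g\ne0$ in $\F$, there is positive probability that $g$ passes while zero does not. Therefore $\tau(\lambda)<\alpha$. \eop

\noindent{\sc Proof of Corollary 1.} If nonrandom widths converge uniformly to $s$, the corresponding functions $\Psi$ converge uniformly on balls. By the convexity argument above, their minima converge. Since $\tau$ is a continuous distribution function, P\'olya's theorem gives $\sup|\hat\tau-\tau|=o_p(1)$. Now apply Theorem 1. \eop

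\noindent{\sc Proof of Theorem 2.} (i) The passing lines form a compact set. If it is not empty, a passing line of least slope touches a ceiling point $(x_1,y_1)$ and a floor point $(x_2,y_2)$ with $x_1<x_2$. Otherwise every floor point that it touches lies to the left of every ceiling point that it touches, and a slight clockwise rotation about a separating abscissa would still pass. Conversely, a passing line through such a pair is the unique passing line of least slope. Almost surely no three points are collinear. So the number of such pairs whose line passes is the indicator that some line passes.

Write the line as $a+u(2x-1)$ and put $t=x_2-x_1$. Then $dy_1\,dy_2=2t\,da\,du$ and $e^{y_1-y_2}=e^{-2ut}$. By (F2) and (\ref{pass}),
\[
1-\tau_1(\lambda)=\frac{\lambda^2}4\int_{\mathbb R}\int_{\mathbb R}e^{-\lambda S(u)\cosh a}\,w(u)\,da\,du,\qquad
w(u)=\int_0^12t(1-t)e^{-2ut}dt=\frac{e^{-u}S'(u)}u .
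\]
The integral in $a$ equals $2\BK_0\{\lambda S(u)\}$, and $\{w(u)+w(-u)\}/2=S(u)S'(u)+w(u)$. Since $\int_\lambda^\infty z\BK_0(z)\,dz=\lambda\BK_1(\lambda)$, this proves (\ref{line}).

Next, $\int_0^\infty w=1/2$, so
\[
\frac{\tau_1(\lambda)}{\lambda^2}=\Big\{\frac{1-\lambda\BK_1(\lambda)}{\lambda^2}-\frac{\BK_0(\lambda)}2\Big\}+\int_0^\infty\big[\BK_0(\lambda)-\BK_0\{\lambda S(u)\}\big]w(u)\,du .
\]
The first term tends to $1/4$ as $\lambda\to0$. Uniformly in $z>0$ we have $\BK_0(z)=\max(-\log z,0)+O(1)$. The square bracket is therefore $\min\{u,\log(1/\lambda)\}+O\{\log(2+u)\}$. As $w(u)=1/(2u^2)+O(u^{-3})$ at infinity, the integral is $\frac12\log\log(1/\lambda)+O(1)$.

(ii) Let $m_1$ be constant. No nondecreasing function fits exactly when the lower edge at some $x$ exceeds the upper edge at some $x'\ge x$, that is, when
\[
\hat s(x)\{\xi_n(x,1)+\log\lambda\}+\hat s(x')\{\xi_n(x',-1)+\log\lambda\}>0 .
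\]
Divide $[0,1]$ into $J$ equal intervals. By Lemma \ref{blocks}, the probability of such a pair in different intervals converges to its Poisson counterpart. The probability of a pair within one interval has upper limit at most $J\tau_0(\lambda/J)$. The same bound holds in the Poisson model, and it tends to zero as $J\to\infty$ by (\ref{const}). So the limit is $\tau_\uparrow(\lambda)$. For nondecreasing $m_1$, apply this argument to the corridor minus $m_1$, and add $m_1$ back to any function that fits.

To prove (\ref{mono}), stretch the $x$-axis to length $r=\lambda/2$, so that the intensities become $e^{\mp y}$. Scan from left to right, and let the state be $u=e^{-y}$, where $y$ is the height of the highest floor point seen so far. The state jumps at rate $u$ to a uniform point of $(0,u)$. A ceiling point below $y$ arrives at rate $1/u$ and kills the process. Let $H(u)$ be the Laplace transform at $z>2$ of the survival probability from state $u$. Conditioning on the first event gives
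\[
(z+u+1/u)H(u)=1+\int_0^uH=:F(u).
\]
Thus $F'/F=u/(u^2+zu+1)$ and $F(0)=1$, whence
\[
F(u)=\sqrt{u^2+zu+1}\,\exp\Big\{-\frac z2\int_0^u\frac{dv}{v^2+zv+1}\Big\}.
\]
For $z=2\cosh t$ the integral over $(0,\infty)$ is $t/\sinh t$. The scan starts from $u=\infty$, so monotone convergence gives
\[
\int_0^\infty e^{-zr}\{1-\tau_\uparrow(2r)\}\,dr=\lim_{u\to\infty}F(u)/u=e^{-t\coth t},
\]
which is (\ref{mono}). Finally, $1/z-e^{-t\coth t}\sim2z^{-3}\log z$ as $z\to\infty$. Karamata's Tauberian theorem for monotone functions yields $\tau_\uparrow(2r)\sim r^2\log(1/r)$. \eop

\subsection{Small nominal levels}

\noindent{\sc Proof of Theorem 3.} (i) Put $L=\log(1/\lambda)$. Consider the floor points above $-L$ and the ceiling points below $L$, and let $d_i$ be their distances from these levels. Their number is Poisson with mean one, and the $d_i$ are independent standard exponential variables.

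Suppose that $\sum d_i\le z=(1+\rho)L$, and put $t_i=d_i/z$. Let $\epsilon_i=1$ for a floor point and $\epsilon_i=-1$ for a ceiling point. Choose $g_i\in\F$ with $\|g_i\|\le1$ and $\epsilon_ig_i(x_i)\ge\rho$. The function $g=L\sum t_ig_i$ has $\|g\|\le L$ and
\[
\epsilon_ig(x_i)\ge L\{\rho t_i-(1-t_i)\}=d_i-L .
\]
So $g$ passes. Chernoff's bound gives $\tau(\lambda)\le\Pr(\sum d_i>z)\le\exp\{t/(1-t)-tz\}$ for $0\le t<1$. The choice $t=1-z^{-1/2}$ proves the upper bound.

For the lower bound fix $\eta\in(0,1)$. Since $\F$ has finite dimension, $[0,1]$ can be divided into finitely many intervals on which every $g\in\F$ oscillates by at most $\eta\|g\|/4$. With probability tending to one, each interval carries a ceiling point with height in $[L,(1+\eta/4)L]$ and a floor point with height in $[-(1+\eta/4)L,-L]$. On this event every passing $g\in\F$ has $\|g\|\le(1+\eta)L$.

There is an interval on which all $g\in\F$ satisfy $g\le(\rho+\eta)\|g\|$. On the event above, a floor point over this interval with height above $(1+\eta)(\rho+\eta)L$ blocks all of $\F$. Such a point occurs independently of that event, with probability of order $\lambda^{1+(1+\eta)(\rho+\eta)}$. As $\eta$ is arbitrary, (i) follows.

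(ii) Let $y$ be the height of the highest floor point, and $-y'$ that of the lowest ceiling point. Suppose that $y+cy'\le0$ and $y'+cy\le0$. If $y,y'\le0$, the zero function passes. If $y>0$, the function $y(\max s)/s\in\F$ lies between $y$ and $y/c\le-y'$, so it passes. The case $y'>0$ is symmetric. The variables $y,y'$ are independent, and $(\lambda/2)e^{-y'}$ is standard exponential. Hence
\[
\tau(\lambda)\le2\Pr(y>-cy')\le\lambda\,\E e^{cy'}=2\,\Gamma(1-c)(\lambda/2)^{1+c}.
\]
\eop

\subsection{Large families}

We first bound the probability of being blocked in a short window.

\begin{lemma}\label{local}
Let floor and ceiling points have intensities $e^{-L\mp y}\,dt\,dy$ over an interval of length $R$, where $2\le R\le L^{1/8}$. Let $\omega\in[1/2,1]$, $\omega_0\in[1/(2R),1/R]$ and $L_*=L+\frac18\log L$. Consider the constants, and the sinusoids of frequency $\omega$ or $\omega_0$, with norm at most $L_*$. The probability that none of them passes is at most
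\[
\{2\pi/\omega+o(1)\}Re^{-2L}
\]
as $L\to\infty$, uniformly in $R,\omega,\omega_0$.
\end{lemma}

\noindent{\sc Proof.} A floor point above $L_*$ or a ceiling point below $-L_*$ occurs with probability at most $2Re^{-2L}L^{-1/8}$, and we exclude this event. Let $(t,y)$ be the highest floor point and $(t+\delta,y-G)$ the lowest ceiling point. If $G\le0$, an admissible constant passes. If $G>0$, then $y\ge0$ or $y-G\le0$. By symmetry it suffices to treat the case $G>0$, $0\le y\le L_*$, and to double the result.

The density of $(t,\delta,y,G)$ is at most $e^{-2L}e^{-G}$. Let $q$ be the conditional probability of failure. It is enough to show, uniformly in $t$, that
\begin{equation}\label{goal}
\int_{|\delta|\le R}\int_0^{L_*}\int_0^\infty q\,e^{-G}\,dG\,dy\,d\delta\le\pi/\omega+o(1),
\end{equation}
where $q=0$ if $t+\delta$ is outside the interval. Put $\nu=\omega$ if $|\delta|\le1$ and $\nu=\omega_0$ otherwise, and put $\psi=\sin(\nu|\delta|)$. Note that $\nu|\delta|\le1$, and that $\psi\ge1/(4R)$ when $|\delta|>1$. The sinusoid
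\[
g(t+v)=y\cos(\nu v)-G\sin(\nu v)/\sin(\nu\delta)
\]
passes the two extreme points. Its amplitude is $H=(y^2+G^2/\psi^2)^{1/2}$.

Where $H>L_*$ we use $q\le1$. This part of (\ref{goal}) is at most
\[
\int_{|\delta|\le R}\int_0^{L_*}\exp\big(-\psi\sqrt{L_*^2-y^2}\,\big)\,dy\,d\delta .
\]
On $|\delta|\le1$ substitute $y=L_*z$ and $\delta=u/L_*$. By dominated convergence, this contribution tends to
\[
\int_0^1\int_{\mathbb R}e^{-\omega|u|\sqrt{1-z^2}}\,du\,dz=\pi/\omega.
\]
On $|\delta|>1$ use $L_*^2-y^2\ge L(L_*-y)$. This contribution is $O(R^3/L)=o(1)$.

Where $H\le L_*$, failure requires that $g$ be blocked by another point. Given the two extreme points, the others form Poisson processes with intensities no larger than the original ones. The mean of $\cosh g$ over a period is at most $Ce^H/\sqrt{1+H}$, and the period is at most $4\pi R$. Since $e^{H/2}/\sqrt{1+H}$ is increasing,
\[
q\le CRe^{H-L}/\sqrt{1+H}\le CRL^{-3/8}e^{(H-L_*)/2}.
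\]
If $G/\psi\le L/2$, then $L_*-H\ge(y_0-y)/3$, where $y_0$ is the value of $y$ at which $H=L_*$. The integral of $e^{(H-L_*)/2}$ over $0\le y\le y_0$ is then bounded. If $G/\psi>L/2$, that integral is at most $L_*$, and these pairs $(\delta,G)$ have weight $\int e^{-L\psi/2}d\delta=O(1/L)$. So this part of (\ref{goal}) is $O(R^2L^{-3/8})=o(1)$. \eop

\noindent{\sc Proof of Theorem 4.} Substitute $x=\sin^2\{t/(2k)\}$ for $0\le t\le k\pi$. The polynomials of degree at most $k$ become the even trigonometric polynomials of period $2k\pi$ with frequencies at most one. The intensities become $r(t)e^{\mp y}$, where
\begin{equation}\label{mass}
r(t)=\frac{\lambda}{4k}\sin\frac tk,\qquad 2\pi\int_0^{k\pi}r(t)^2\,dt=\frac{\pi^2\lambda^2}{16k}.
\end{equation}
Put $L=\log(k/\lambda)$, which has order $\log k$. Fix a small $\eta>0$. Constants may depend on $\eta$.

\emph{Lower bound for $\tau_k$.} Divide $[0,k\pi]$ into equal cells with length between $1/L$ and $2/L$. Say that a cell is \emph{confined at level $H$} if it carries a ceiling point below $H$ and a floor point above $-H$. Let $\Omega$ be the event that every cell is confined at level $CL$, and that every cell meeting $[\eta k,(\pi-\eta)k]$ is confined at level $L+4\log L$. For large $C$, each of the relevant Poisson counts has mean at least a constant times $L^3$. Hence $\Pr(\Omega^c)=o(1/k)$.

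On $\Omega$, a passing polynomial $g$ takes a value in $[-H,H]$ in each cell confined at level $H$. By (F4), $\|g'\|\le\|g\|$. It follows first that $\|g\|=O(L)$, and then that $|g|\le\{1+o(1)\}L$ on $[\eta k,(\pi-\eta)k]$.

Let $I_\eta=[2\eta k,(\pi-2\eta)k]$. For $t_0\in I_\eta$, multiply $g$ by $\cos^{2l}\{(t-t_0)/(2k)\}$ with $l=\lceil\sqrt k\rceil$. The product has frequencies at most $1+o(1)$ and norm at most $\{1+o(1)\}L$. Its value and derivative at $t_0$ are those of $g$. So (F4) gives, uniformly over passing polynomials,
\begin{equation}\label{szego}
g^2+g'^2\le\{1+o(1)\}L^2\qquad\text{on }I_\eta .
\end{equation}

Let $\mathcal B$ be a compact subset of $\{(z,u,G):|z|<1,\ G>|u|\sqrt{1-z^2}\}$. A floor point $(t,Lz)$ and a ceiling point $(t+u/L,Lz-G)$ over $I_\eta$ form a \emph{blocking pair} if $(z,u,G)\in\mathcal B$. On $\Omega$, a passing polynomial would equal $Lz+O(1)$ between the two points, because its derivative is $O(L)$. By (\ref{szego}) it could then change by at most $|u|\sqrt{1-z^2}+o(1)<G$ between them. So for large $k$ no polynomial passes on $\Omega$ if there is a blocking pair.

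In a unit interval at $t\in I_\eta$, the highest floor point and the lowest ceiling point form a blocking pair with probability
\[
\{1+o(1)\}\,r(t)^2\mu(\mathcal B),\qquad\mu(\mathcal B)=\int_{\mathcal B}e^{-G}\,dz\,du\,dG.
\]
Indeed, the scale factors $L$ and $1/L$ cancel, and the probability of a more extreme point tends to zero because $|z|$ stays away from one. Disjoint unit intervals are independent, so
\[
1-\tau_k(\lambda)\le\exp\Big[-\{1+o(1)\}\mu(\mathcal B)\int_{I_\eta}r^2\Big]+o(1/k).
\]
We can take $\mu(\mathcal B)$ arbitrarily close to $\int_{-1}^12(1-z^2)^{-1/2}dz=2\pi$, and $\eta$ arbitrarily small. By (\ref{mass}), this proves the lower bound.

\emph{Upper bound for $\tau_k$.} Divide $[0,k\pi]$ into equal blocks $I_j$ of length $R_0\sim L^{1/9}$. The $j$th window is $I_j$ enlarged by $\sqrt{R_0}$ on each side, within $[0,k\pi]$. Raise all floor points and lower all ceiling points by $\eta$. On the $j$th window the resulting intensities are at most $r_je^{\mp y}$, where
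\[
r_j=e^\eta\frac{\lambda}{4k}\Big(\eta+\max_{\text{window }j}\sin\frac tk\Big),\qquad-\log r_j=L+O(1).
\]
Take $\omega=\lfloor(1-\eta)k\rfloor/k$, and take $\omega_0$ to be a multiple of $1/k$ allowed in Lemma \ref{local}.

Call an interior window \emph{good} if its shifted points are passed by some $g_j$ with $\|g_j\|\le2L$ that is a constant or a sinusoid of frequency $\omega$ or $\omega_0$. Adding points can only cause failure. So Lemma \ref{local}, with $-\log r_j$ in place of $L$, bounds the failure probability by $\{2\pi/\omega+o(1)\}R_0r_j^2$. For the two end windows we require $g_j$ to be a constant in $[-2L,2L]$. By (\ref{const}), these fail with probability $O(R_0^2Le^{-2L})=o(\lambda^2/k)$. By (F3),
\begin{equation}\label{good}
-\log\Pr(\text{all windows are good})\le\{2\pi/\omega+o(1)\}\sum\nolimits_jR_0r_j^2 .
\end{equation}

Suppose that all windows are good. Reflect the blocks and the functions $g_j$ to $[-k\pi,0]$. Let $P$ be proportional to
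\[
\big[\sin\{lt/(2k)\}/\sin\{t/(2k)\}\big]^{20},\qquad l=\lfloor\eta k/10\rfloor,
\]
with integral one over $[-k\pi,k\pi]$. This is a nonnegative even trigonometric polynomial with frequencies at most $\eta$, and $\int_{z\le|t|\le k\pi}P\le Cz^{-19}$. Using periodic convolution, and summing over the original and reflected blocks, define
\[
g=\sum\nolimits_j(P*1_{I_j})\,g_j .
\]
This function is even and has frequencies at most one, so it is a polynomial of degree at most $k$ in $x$. At each $t$ it is a convex combination of the $g_j(t)$.

Take an original floor point $(t,y)$. Every block within distance $\sqrt{R_0}$ of $t$ has $g_j(t)\ge y+\eta$. This includes a reflected end block, because its function is constant. The remaining blocks have total weight $O(R_0^{-19/2})=o(1/L)$. Since all $\|g_j\|\le2L$, we get $g(t)\ge y+\eta-o(1)\ge y$, uniformly over floor points. Ceiling points are handled in the same way, so $g$ passes.

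Thus (\ref{good}) also bounds $-\log\{1-\tau_k(\lambda)\}$. The sum in (\ref{good}) is a Riemann sum. Divide by $\lambda^2/k$, let $k\to\infty$ and then $\eta\to0$. By (\ref{mass}) the bound tends to $\pi^2/16$. \eop

\end{document}
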